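# A Short Proof of the $H_\infty$ Observer Bound for Linear Systems with Delays in States, Outputs and Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Shivakumar, Peet and Hua showed that a self-adjoint, coercive, separable solution of a Linear Partial Integral Inequality (LPI) with parameter $\gamma$ yields an explicit observer for a linear system with several constant delays. For zero initial error, the $L_2$-gain from disturbance to output error is at most $\gamma$. This paper gives a short, self-contained proof of that theorem. First, we write the LPI in factored form as a dissipation inequality. Next, we verify the gain formulas through one matrix identity, with no inversion of an integral operator. Finally, we subtract the plant from the observer in their original coordinates, so that no equivalence between representations is needed. The proof also allows a non-strict LPI, accounts for initial error, and shows that the matrix inverses in the gain formulas exist.

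## I. Introduction

The state of a delay system includes its recent history, and an observer may use measurements to correct its estimate of that history as well as of the present state [2]. We consider such observers for the Delay-Differential Equation (DDE)

$$
\begin{bmatrix}\dot x(t)\\ z(t)\\ y(t)\end{bmatrix}
=M_0\begin{bmatrix}x(t)\\ w(t)\end{bmatrix}
+\sum_{i=1}^K M_i\begin{bmatrix}x(t-\tau_i)\\ w(t-\tau_i)\end{bmatrix},
\tag{1}
$$

where $\tau_i>0$ and

$$
M_0=\begin{bmatrix}A_0&B\\ C_1&D_1\\ C_2&D_2\end{bmatrix},\qquad
M_i=\begin{bmatrix}A_i&B_i\\ C_{1i}&D_{1i}\\ C_{2i}&D_{2i}\end{bmatrix}.
$$

The signals $x,w,z,y$ take values in $\mathbb R^n,\mathbb R^r,\mathbb R^p,\mathbb R^q$. The task is to estimate $z$ from $y$ in the presence of the disturbance $w$.

The main result of Wu, Shivakumar, Peet and Hua [1, Thm. 3] is a sufficient condition for an explicit observer, started with zero error, to satisfy $\|\hat z-z\|_{L_2}\le\gamma\|w\|_{L_2}$. The condition is an LPI in two operators $\mathcal P$ and $\mathcal Z$. Their proof has three parts:

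1. The plant and the observer are each shown to be equivalent to a Partial Integral Equation (PIE). This takes [1, Lemmas 1 and 6], which rely on [3, Lemmas 3 and 4].
2. The operator $\mathcal P^{-1}$ is constructed and composed with $\mathcal Z$. This takes [1, Lemmas 4 and 5], which rely on composition formulas for Partial Integral (PI) operators and on the inversion theorem of Miao, Peet and Gu [4, Thm. 3]. The latter is proved by checking four kernel identities, and it assumes that the matrix inverses involved exist.
3. A dissipation argument bounds the gain [1, Thm. 2].

Later synthesis results for PIEs also recover their gains by inverting $\mathcal P$; see [6, Sec. VII], [7, Sec. 4] and [8, Sec. VI]. We have not been able to consult the related journal paper [9].

Our contribution is to remove the machinery of the first two parts. In place of the first, we apply the fundamental theorem of calculus once, to the error. In place of the second, we show that the stated gain $\mathcal L$ satisfies $\mathcal P\mathcal L=\mathcal Z$, which reduces to the single matrix identity (13). No result of the papers above is used in the proof.

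Several ingredients are not new. The observer, the LPI, the gain formulas and the storage functional come from [1]; see [5] for an earlier LPI of this type. The third part remains the classical dissipation argument [10]. Reducing a separable integral equation to a matrix equation is the classical degenerate-kernel method [11]. Requiring time derivatives only of the physical state, and not of the PIE state, follows [8, Def. 2].

### A. Notation

Tuples are read as column vectors, and $|\cdot|$ is the Euclidean norm. Signals are measurable, and $\|\cdot\|_{L_2}$ is their norm on $[0,\infty)$. We put $d=K(n+r)$ and $X=\mathbb R^n\times L_2([-1,0];\mathbb R^d)$, with

$$
\langle(a,\psi),(b,\chi)\rangle=a^Tb+\int_{-1}^0\psi(s)^T\chi(s)\,ds .
$$

A function $\psi$ with $d$ rows is split into blocks $\psi_1,\dots,\psi_K$ of $n+r$ rows. Operator inequalities refer to quadratic forms. We call $\mathcal P$ coercive if $\mathcal P\ge\epsilon I$ for some $\epsilon>0$.

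## II. The PI Operators of a Time-Delay System

For $\mathbf e=(a,f)\in X$ and $u\in\mathbb R^r$, set

$$
\psi_i(s)=(a,u)-\int_s^0f_i(\theta)\,d\theta .
\tag{2}
$$

The operators $\mathcal T,\mathcal B_T,\mathcal A,\mathcal B,\mathcal C_j,\mathcal D_j$ are defined by

$$
\begin{aligned}
\mathcal T\mathbf e+\mathcal B_Tu&=(a,\psi),\\
\mathcal A\mathbf e+\mathcal Bu&=(g_0,\ f_1/\tau_1,\dots,f_K/\tau_K),\\
\mathcal C_j\mathbf e+\mathcal D_ju&=g_j,\qquad j=1,2,
\end{aligned}
\tag{3}
$$

where

$$
\begin{aligned}
(g_0,g_1,g_2)&=\sum_{i=0}^KM_i\,(a,u)-\sum_{i=1}^KM_i\int_{-1}^0f_i(s)\,ds\\
&=M_0\,(a,u)+\sum_{i=1}^KM_i\,\psi_i(-1).
\end{aligned}
\tag{4}
$$

With the first line of (4), these are the operators of [1, Eq. (4)] written out. The second line follows from (2) at $s=-1$.

By the fundamental theorem of calculus, any $\psi\in W^{1,2}[-1,0]$ with $\psi_i(0)=(a,u)$ for all $i$ satisfies (2) with $f=\partial_s\psi$. Hence (3) and (4) hold for such $\psi$ with $\mathbf e=(a,\partial_s\psi)$.

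## III. An Error Bound for Linear PIEs

In this section $X$ may be any real Hilbert space, and the operators may be any bounded operators of compatible dimensions. Consider the error equations

$$
\begin{aligned}
\xi&=\mathcal T\mathbf e-\mathcal B_Tw, &\qquad z_e&=\mathcal C_1\mathbf e-\mathcal D_1w,\\
\dot\xi&=\mathcal A\mathbf e-\mathcal Bw+\mathcal Ly_e, & y_e&=\mathcal C_2\mathbf e-\mathcal D_2w .
\end{aligned}
\tag{5}
$$

Given $\mathcal P:X\to X$ and $\mathcal Z:\mathbb R^q\to X$, write $\mathcal F=\mathcal P\mathcal A+\mathcal Z\mathcal C_2$ and $\mathcal E=\mathcal P\mathcal B+\mathcal Z\mathcal D_2$. The LPI of [1], with its two summands combined and strictness dropped, is

$$
\begin{bmatrix}
-\gamma I+\mathcal B_T^*\mathcal E+\mathcal E^*\mathcal B_T&-\mathcal D_1^*&-\mathcal E^*\mathcal T-\mathcal B_T^*\mathcal F\\
-\mathcal D_1&-\gamma I&\mathcal C_1\\
-\mathcal T^*\mathcal E-\mathcal F^*\mathcal B_T&\mathcal C_1^*&\mathcal F^*\mathcal T+\mathcal T^*\mathcal F
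\end{bmatrix}\le0 .
\tag{6}
$$

**Theorem 1.** Let $\gamma>0$, $\mathcal P=\mathcal P^*\ge0$ and $\mathcal Z$ satisfy (6), and let $\mathcal P\mathcal L=\mathcal Z$. Suppose that $w\in L_2$, that $\xi:[0,\infty)\to X$ is locally absolutely continuous, and that for almost every $t$ equations (5) hold with some $\mathbf e(t)\in X$. Then

$$
\|z_e\|_{L_2}^2\le\gamma^2\|w\|_{L_2}^2+\gamma\langle\xi(0),\mathcal P\xi(0)\rangle .
\tag{7}
$$

*Proof.* Evaluated at $(w,v,\mathbf e)$, inequality (6) reads

$$
2\langle\mathcal T\mathbf e-\mathcal B_Tw,\ \mathcal F\mathbf e-\mathcal Ew\rangle
+2v^T(\mathcal C_1\mathbf e-\mathcal D_1w)-\gamma|w|^2-\gamma|v|^2\le0 .
\tag{8}
$$

Since $\mathcal P\mathcal L=\mathcal Z$, equations (5) give $\mathcal P\dot\xi=\mathcal F\mathbf e-\mathcal Ew$. The first term of (8) is therefore the derivative of $V=\langle\xi,\mathcal P\xi\rangle$. Taking $v=z_e/\gamma$, we obtain

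$$
\gamma\dot V+|z_e|^2\le\gamma^2|w|^2 .
$$

Integrate over $[0,t]$, discard $\gamma V(t)\ge0$, and let $t\to\infty$. ∎

If $\mathcal P$ is coercive, it has a bounded inverse by the Lax–Milgram lemma. Taking $\mathcal L=\mathcal P^{-1}\mathcal Z$ and $\xi(0)=0$ then gives [1, Thm. 2]. This inverse is not needed below.

## IV. The Error Bound for Time-Delay Systems

### A. The Plant and the Observer

With $y_e=\hat y-y$, the observer of [1, Eq. (13)] is

$$
\begin{aligned}
(\dot{\hat x}-L_1y_e,\ \hat z,\ \hat y)&=M_0\,(\hat x,0)+\sum_{i=1}^KM_i\,\hat\phi_i(t,-1),\\
\partial_t\hat\phi_i(t,s)&=\tau_i^{-1}\partial_s\hat\phi_i(t,s)+L_{2i}(s)y_e(t),\\
\hat\phi_i(t,0)&=(\hat x(t),0).
\end{aligned}
\tag{9}
$$

Here $\hat\phi_i$ estimates the history $\phi_i(t,s)=(x,w)(t+\tau_is)$, $s\in[-1,0]$. The output error and the state error are

$$
z_e=\hat z-z,\qquad \xi=(\hat x-x,\ \hat\phi-\phi)\in X .
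$$

Solutions are understood in the strong sense. The functions $x$ and $w$ belong to $W^{1,2}[-\max_i\tau_i,\,T]$ for every $T>0$. The map $t\mapsto(\hat x,\hat\phi)\in X$ is locally absolutely continuous. For almost every $t\ge0$, we have $\hat\phi(t,\cdot)\in W^{1,2}$, and (1) and (9) hold.

### B. The Main Theorem

Let $Z:[-1,0]\to\mathbb R^{m\times d}$ and $R_0:[-1,0]\to\mathbb R^{d\times d}$ be continuous. Given matrices $P\in\mathbb R^{n\times n}$, $H\in\mathbb R^{n\times m}$, $\Gamma\in\mathbb R^{m\times m}$, $Z_1\in\mathbb R^{n\times q}$ and $W\in\mathbb R^{m\times q}$, define

$$
\begin{aligned}
\mathcal P(a,\psi)&=\big(Pa+H\mu,\ R_0\psi+Z^T(H^Ta+\Gamma\mu)\big),\qquad \mu=\int_{-1}^0Z\psi\,ds,\\
\mathcal Z\eta&=(Z_1\eta,\ Z^TW\eta).
\end{aligned}
\tag{10}
$$

**Theorem 2.** Suppose that $\mathcal P$ in (10) is self-adjoint and coercive, and that (6) holds for some $\gamma>0$ with the operators (3) and (10). Then all inverses in the formulas

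$$
\begin{aligned}
G&=\int_{-1}^0ZR_0^{-1}Z^T\,ds,\\
\hat H&=P^{-1}H\,(GH^TP^{-1}H-I-G\Gamma)^{-1},\\
\hat\Gamma&=-(\hat H^TH+\Gamma)(I+G\Gamma)^{-1},\\
L_1&=(I-\hat HGH^T)P^{-1}Z_1+\hat HGW,\\
L_2&=R_0^{-1}Z^TN,\qquad N=\hat H^TZ_1+W+\hat\Gamma GW
\end{aligned}
\tag{11}
$$

exist. With these gains, every solution of (1) and (9) with $w\in W^{1,2}[0,\infty)$ satisfies (7). In particular, if $\xi(0)=0$, then

$$
\|\hat z-z\|_{L_2}\le\gamma\|w\|_{L_2}.
$$

This contains [1, Thm. 3], where $Z$ is polynomial, $R_0\in W^{1,2}$, the LPI is strict, and $G$ is denoted by $K$. The condition $\xi(0)=0$ is not repeated in that statement, but it is used in its proof. It follows from the standing assumptions of [1] that $w(0)=0$ and that the plant and observer start in the same state [1, Eq. (10)].

*Proof.* We check the two remaining hypotheses of Theorem 1 for $\mathcal L\eta=(L_1\eta,L_2\eta)$.

*Step 1: $\mathcal P\mathcal L=\mathcal Z$.* By Lemma 3 in the Appendix, the inverses exist, and $P$ and $R_0(s)$ are symmetric and positive definite. Put

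$$
S=\Gamma-H^TP^{-1}H,\qquad\Delta=I+GS,\qquad U=W-H^TP^{-1}Z_1 .
$$

Then $\hat H\Delta=-P^{-1}H$ and $L_1=P^{-1}Z_1+\hat HGU$. Directly from (10),

$$
\mathcal P(a,\ R_0^{-1}Z^Tb)=\big(Pa+HGb,\ Z^T(H^Ta+b+\Gamma Gb)\big).
\tag{12}
$$

On vectors $(0,R_0^{-1}Z^Tb)$, the bilinear form of $\mathcal P$ thus has matrix $G+G\Gamma G$, which must be symmetric. Hence $\Delta G=G+GSG$ is symmetric, that is, $\Delta G=G\Delta^T$. It follows that

$$
\begin{aligned}
\Delta G\hat H^T&=G(\hat H\Delta)^T=-GH^TP^{-1},\\
\Delta G(\hat H^TH+\Gamma)&=-GH^TP^{-1}H+G\Gamma+GSG\Gamma=GS(I+G\Gamma).
\end{aligned}
$$

The second line says that $\Delta G\hat\Gamma=-GS$. So $\Delta GN=-GH^TP^{-1}Z_1+(\Delta-GS)GW$, or

$$
\Delta GN=GU .
\tag{13}
$$

This identity gives both components of $\mathcal P\mathcal L=\mathcal Z$. First,

$$
PL_1=Z_1+P\hat H\Delta GN=Z_1-HGN .
$$

Second, the residual

$$
\rho=H^TL_1+N+\Gamma GN-W=N+SGN-U
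$$

satisfies $G\rho=\Delta GN-GU=0$. Then $\int_{-1}^0(Z^T\rho)^TR_0^{-1}(Z^T\rho)\,ds=\rho^TG\rho=0$, so $Z^T\rho=0$. Now (12) yields $\mathcal P\mathcal L\eta=(Z_1\eta,Z^TW\eta)=\mathcal Z\eta$.

*Step 2: the error satisfies (5).* In $L_2[-1,0]$ we have

$$
\phi_i(t,\cdot)-\phi_i(0,\cdot)=\int_0^t(\dot x,\dot w)(\sigma+\tau_i\,\cdot)\,d\sigma
=\int_0^t\tau_i^{-1}\partial_s\phi_i(\sigma,\cdot)\,d\sigma .
$$

Thus $\partial_t\phi_i=\tau_i^{-1}\partial_s\phi_i$, and $\xi$ is locally absolutely continuous. Write $\xi=(a,\psi)$ and subtract the plant from the observer:

$$
\begin{aligned}
(\dot a-L_1y_e,\ z_e,\ y_e)&=M_0\,(a,-w)+\sum_{i=1}^KM_i\,\psi_i(t,-1),\\
\partial_t\psi_i-L_{2i}y_e&=\tau_i^{-1}\partial_s\psi_i,\qquad\psi_i(t,0)=(a,-w).
\end{aligned}
$$

By (3) and (4) with $u=-w$ and $\mathbf e=(a,\partial_s\psi)$, these are equations (5). Theorem 1 now gives (7). ∎

*Remark.* In [3], solutions are differentiable at every $t$ and satisfy the equations at every $t$. The proof covers this convention too. The function $h(t)=\gamma V(t)-\gamma^2\int_0^t|w|^2$ then has $\dot h\le-|z_e|^2$ everywhere. It is therefore nonincreasing, and $h(t)-h(0)\le\int_0^t\dot h$, which is all that the integration in Theorem 1 requires.

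## V. Computing the Gains and an Example

Under the hypotheses of Theorem 2, neither $\hat H$ nor $\hat\Gamma$ has to be formed. The matrix $I+SG$ is invertible by Lemma 3, so we may set

$$
N_*=(I+SG)^{-1}U,\qquad L_1=P^{-1}(Z_1-HGN_*),\qquad L_2=R_0^{-1}Z^TN_* .
\tag{14}
$$

By (12), these gains satisfy $\mathcal P\mathcal L=\mathcal Z$. Since $\mathcal P$ is injective, they equal the gains (11).

*Example.* The hypotheses can be checked by hand for the unstable system

$$
\dot x(t)=x(t-1)+w(t-1),\qquad z(t)=x(t-1),\qquad y(t)=x(t)+w(t).
$$

Take $Z=[1\ \ 0]$, $R_0(s)=(4+2s)I$, $P=2$, $H=\Gamma=1$, $Z_1=-12$, $W=-1$ and $\gamma=19$. This value of $\gamma$ is not optimized. The operator $\mathcal P$ is self-adjoint, and it is coercive because its quadratic form is

$$
a^2+(a+\mu)^2+\int_{-1}^0(4+2s)|\psi|^2\,ds .
$$

Let $(a,\psi)=\mathcal T\mathbf e-\mathcal B_Tw$ and $\psi(-1)=(b,c)$. After one integration by parts, the left side of (8) equals

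$$
\begin{aligned}
&-(a-b)^2-(2a-c)^2-12(a-w)^2-(\mu-c)^2-(v-b)^2-\tfrac12(\mu-2w)^2\\
&\qquad-a^2-w^2-18v^2+\tfrac32\mu^2-2\int_{-1}^0|\psi|^2\,ds .
\end{aligned}
$$

Since $\mu^2\le\int_{-1}^0|\psi|^2ds$, this is negative for every nonzero $(w,v,\mathbf e)$, so (6) holds. Here $G=\frac12\ln2$, $S=\frac12$ and $U=5$, and (14) gives

$$
L_1=-6-\frac{5G}{2+G},\qquad L_2(s)=\Big(\frac{5}{(2+G)(2+s)},\ 0\Big).
$$

## VI. Conclusion

The observer bound of [1] follows from the fundamental theorem of calculus, the matrix identity (13) and the factored inequality (8). Neither an equivalence of representations nor an inverse of $\mathcal P$ is required. As in [1], the result is a sufficient condition that applies to given solutions; necessity of the LPI and existence of solutions are not addressed.

## Appendix: The Gain Formulas Are Well Defined

**Lemma 3.** Let $\mathcal P$ in (10) be self-adjoint, with $\mathcal P\ge\epsilon I$ for some $\epsilon>0$. Then $P=P^T\ge\epsilon I$, and $R_0(s)=R_0(s)^T\ge\epsilon I$ for all $s$. Moreover, $I+YG$ and $I+GY$ are invertible for $Y=\Gamma$ and for $Y=S=\Gamma-H^TP^{-1}H$.

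*Proof.* The claim for $P$ follows by testing $\mathcal P$ on vectors $(a,0)$.

Fix $s$, and let $J\subset[-1,0]$ be an interval of length $\delta$ containing $s$. For $c\in\mathbb R^d$, the vector $\xi_c=(0,\delta^{-1/2}\mathbf 1_Jc)$ has norm $|c|$, and

$$
\langle\xi_{c'},\mathcal P\xi_c\rangle=\frac1\delta\int_J(c')^TR_0(\theta)c\,d\theta+O(\delta)\ \longrightarrow\ (c')^TR_0(s)c
\qquad(\delta\to0).
$$

This proves the claim for $R_0$. In particular, $G$ is defined, and (12) holds by substitution in (10).

Now suppose that $(I+YG)b=0$. Put $a=0$ if $Y=\Gamma$, and $a=-P^{-1}HGb$ if $Y=S$. In both cases,

$$
H^Ta+b+\Gamma Gb=0,\qquad a^T(Pa+HGb)=0 .
$$

By (12), the quadratic form of $\mathcal P$ vanishes at $(a,R_0^{-1}Z^Tb)$, so coercivity gives $Z^Tb=0$. Hence $Gb=0$ and $b=-YGb=0$. Thus $I+YG$ is invertible, and so is $I+GY$, which has the same determinant. ∎

## References

[1] S. Wu, S. Shivakumar, M. M. Peet and C. Hua, $H_\infty$-optimal observer design for linear systems with delays in states, outputs and disturbances. arXiv:2004.04482, 2020.

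[2] M. M. Peet and K. Gu, SOS for systems with multiple delays: Part 2. $H_\infty$-optimal estimation. American Control Conference, 2019.

[3] M. M. Peet, Representation of networks and systems with delay: DDEs, DDFs, ODE-PDEs and PIEs. arXiv:1910.03881, 2019.

[4] G. Miao, M. M. Peet and K. Gu, Inversion of separable kernel operators in coupled differential-functional equations and application to controller synthesis. IFAC-PapersOnLine, vol. 50, no. 1, 6513–6518, 2017.

[5] A. Das, S. Shivakumar, S. Weiland and M. M. Peet, $H_\infty$ optimal estimation for linear coupled PDE systems. IEEE Conference on Decision and Control, 2019.

[6] S. Shivakumar, A. Das and M. M. Peet, Dual representations and $H_\infty$-optimal control of partial differential equations. arXiv:2208.13104, 2022.

[7] D. S. Jagt and M. M. Peet, $H_\infty$-optimal estimator synthesis for coupled linear 2D PDEs using convex optimization. arXiv:2402.05061, 2024.

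[8] D. Braghini, S. Shivakumar and M. M. Peet, $H_2$-optimal estimation of linear delayed and PDE systems. arXiv:2411.01793, 2024.

[9] S. Wu et al., $H_\infty$-optimal observer design for systems with multiple delays in states, inputs and outputs: A PIE approach. International Journal of Robust and Nonlinear Control, 2023.

[10] J. C. Willems, Dissipative dynamical systems, Part I: General theory. Archive for Rational Mechanics and Analysis, vol. 45, 321–351, 1972.

[11] R. Kress, Linear Integral Equations, 3rd ed. Springer, 2014.
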